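\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\e}{\varepsilon}

\title{A Short Proof of the Gromov-Hausdorff Approximation Theorem for Reeb Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Chazal and Sun states that a compact geodesic space which is Gromov-Hausdorff close to a metric graph is also close to the Reeb graph of its distance function to a point. We give a short, self-contained proof that handles Reeb and $\alpha$-Reeb graphs together. It neither estimates the diameters of level sets nor lifts paths of the Reeb graph to geodesics. It also sharpens the bound: the first Betti number of the Reeb graph and the number of short edges of the nearby graph are added instead of multiplied.
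\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Data concentrated along a network of curves can be modelled by a geodesic space $X$ at Gromov-Hausdorff distance less than $\e$ from an unknown metric graph $G'$. Chazal and Sun \cite{cs} (see also \cite{chs}) proposed to summarize such a space by the Reeb graph $G$ of the distance to a base point, and their main theorem bounds $d_{GH}(X,G)$. Its proof takes seven lemmas and two intermediate theorems. It first bounds the distortion of the quotient map $X \to G$ in terms of the largest diameter of a fibre, by counting merging vertices with persistence and lifting monotone paths to geodesics with the Arzel\`a-Ascoli theorem. It then bounds that diameter through the diameters of bands in $G'$.

\paragraph{Contribution.}
We replace both stages by a single comparison of lengths. Let $\beta_1(G)$ be the first Betti number of $G$ and let $N(\ell)$ be the number of edges of $G'$ of length at most $\ell$.

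\vskip5pt\noindent
{\bf Theorem \ref{thm:reeb}.}
{\em Suppose that $X$ is a compact geodesic space, that $r \in X$, and that the Reeb graph $G$ of $d_X(r,\cdot)$ is a finite graph. Every finite metric graph $G'$ with $d_{GH}(X,G')<\e$ yields the bound
\[
d_{GH}(X,G) < \bigl(17+8N(8\e)+8\beta_1(G)\bigr)\e \le (\beta_1(G)+1)\bigl(17+8N(8\e)\bigr)\e .
\]}

\noindent
The right-hand side is the bound of \cite[Section 3.3]{cs}; the introduction of \cite{cs} states it with an extra factor $2$. Theorem \ref{thm:alpha} likewise contains the bound of \cite{cs} for $\alpha$-Reeb graphs.

The idea is to follow a geodesic of $G$ by a simple path in $G'$ that stays at nearly the same distance from the base point. This path can be longer than the geodesic only by a fixed amount for each of its monotone pieces, so it suffices to count its valleys. An edge of $G'$ descends from each valley. Except at the lowest valley, this edge either is short or accounts for a cycle of $G$.

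We use the standard normalization of $d_{GH}$, which is also the one defined in \cite{cs}. With it, $d_{GH}(X,G')<\e$ only provides a correspondence of distortion less than $2\e$. The diameter estimate of \cite{cs} starts from one of distortion less than $\e$, so that argument, as written, gives its bounds with $2\e$ in place of $\e$. The proof below gives them as stated, including the threshold $8\e$.

\paragraph{Related work.}
Bounds on the distortion of Reeb quotient maps through the diameters of their fibres also appear in \cite{zin,mo-riem,gel}. The work closest to ours is that of M\'emoli and Okutan \cite{mo}, later joined by Wang. Their Theorem 1.2 gives $d_{GH}(X,G)\le(16n+12)\,d_{GH}(X,G')$ for $n\ge\max(\beta_1(X),\beta_1(G'))$, an estimate in different parameters. Two of our steps are found in their paper: moving paths across a thickened correspondence \cite[Lemma 3.5]{mo}, which \cite{cs} also does for paths in level sets, and erasing the loops of a path before measuring it along its monotone pieces \cite[Theorem 4.1]{mo}. They bound the number of pieces in terms of $\beta_1(G')$. What we add is the count in terms of $\beta_1(G)$ and short edges (Lemma \ref{lem:valleys}), and the direct proof of the Chazal-Sun theorem that it makes possible. The map $g$ used in this count is of the kind used to compare Reeb graphs in \cite{bgw,bbf}, and the principle that cycles of large height survive in a Reeb graph is familiar from \cite{dw,bgw}. No result of these papers is assumed.

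\vskip10pt
Section \ref{sec:prelim} fixes notation, Section \ref{sec:main} contains the proof, and Section \ref{sec:discussion} records a by-product.

\section{Preliminaries: correspondences and metric graphs} \label{sec:prelim}

A {\em $\delta$-correspondence} between compact metric spaces $X$ and $Y$ is a set $R\subset X\times Y$ that projects onto both factors and satisfies $|d_X(x,x')-d_Y(y,y')|\le\delta$ whenever $(x,y),(x',y')\in R$. If $(x,y)\in R$ we call $x$ and $y$ {\em partners}. The distance $d_{GH}(X,Y)$ is half the infimum of the numbers $\delta$ for which a $\delta$-correspondence exists.

A {\em geodesic} is a shortest path parametrized by arc length. Compact path metric spaces are geodesic, meaning that any two points are joined by a geodesic \cite{bbi}. A {\em finite metric graph} is a finite connected graph with positive edge lengths and the resulting path metric. A connected subset of such a graph contains a simple path between any two of its points. We set $\beta_1(G)=\dim H_1(G;\mathbb{Z}/2)$.

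The connectedness of an interval will be used in the following standard form.
\begin{itemize}
\item[$(*)$] If a symmetric relation on $[0,L]$ relates each point to all sufficiently close points, then there is a sequence $0=t_0\le\dots\le t_l=L$ whose consecutive terms are related.
\end{itemize}
Indeed, the supremum of the points reached from $0$ by such sequences is itself reached, and it cannot be less than $L$.

\section{Approximation of geodesic spaces by Reeb and $\alpha$-Reeb graphs} \label{sec:main}

Throughout, $X$ is a compact geodesic space, $r\in X$, and $d=d_X(r,\cdot)$.

\subsection{The graphs and their metric} \label{sec:graphs}

We recall the definitions of \cite{cs}. The {\em Reeb graph} is obtained from $X$ by collapsing each path component of each level set of $d$ to a point. For $\alpha>0$, fix a covering of the range of $d$ by open intervals of length at most $\alpha$. The {\em $\alpha$-Reeb graph} is the quotient of $X$ by the equivalence relation generated by the pairs $x,x'$ that satisfy $d(x)=d(x')$ and lie in one path component of $d^{-1}(I)$, for some interval $I$ of the covering. We write $G$ for either quotient, with $\alpha=0$ standing for the Reeb graph. The quotient map is $\pi:X\to G$, and $d_*:G\to\mathbb{R}$ is defined by $d=d_*\circ\pi$.

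As in \cite{cs}, $G$ is assumed to be a finite graph. The geodesics to $r$ show that $d_*$ has no local minimum other than $\pi(r)$, so after a finite subdivision $d_*$ is strictly monotone on every edge. By definition, $d_G$ is the path metric for which $d_*$ is an arc length parameter on every edge. We need two immediate consequences of these definitions.
\begin{itemize}
\item[(A)] The function $d_*$ is $1$-Lipschitz, and for each $p \in G$ we have $d_G(p,q)=|d_*(p)-d_*(q)|$ for all $q$ close enough to $p$.
\item[(B)] Each fibre $\pi^{-1}(p)$ lies in a single path component $F_p$ of $\{x\in X: |d(x)-d_*(p)|\le\alpha\}$.
\end{itemize}
For (B), note that an interval used to identify points at level $t$ contains $t$, and so lies in $[t-\alpha,t+\alpha]$.

\subsection{Bounding the Gromov-Hausdorff distance by the number of valleys} \label{sec:distance}

Let $G'$ be a finite metric graph with $d_{GH}(X,G')<\e$. Fix a $\delta$-correspondence between $X$ and $G'$ with $\e<\delta<2\e$, fix a partner $r'$ of $r$, and put
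\[
h=d_{G'}(r',\cdot), \qquad \eta=\alpha+4\e .
\]
Partners $x,y$ satisfy $|h(y)-d(x)|\le\delta$. We make $r'$ a vertex of $G'$, but $N(\ell)$ continues to count the edges of the original graph.

On an edge of length $\ell$ from $a$ to $b$, the function $h$ is $t\mapsto\min(h(a)+t,\,h(b)+\ell-t)$. So it has slopes $\pm1$ and no local minimum inside the edge. A {\em valley} of a simple path $P$ in $G'$ is a local minimum of $h|_P$ other than an end point of $P$. Valleys are therefore vertices.

\begin{theorem} \label{thm:K}
Let $K\ge1$ be such that every simple path in $\{h>2\eta\}$ has at most $K$ valleys. Then $d_{GH}(X,G)<\e+2(K+1)\eta$.
\end{theorem}

To pass between $G$ and $G'$, we attach a subset of $G'$ to each $p\in G$. Let $U_p\subset X$ be the union of the open $\e$-balls centred in $F_p$. Let $B_p\subset G'$ be the union of the open $\e$-balls centred at the partners of the points of $U_p$.

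\begin{lemma} \label{lem:B}
The sets $B_p$ have the following properties.
\begin{itemize}
\item[(i)] $B_p$ is connected, and $|h-d_*(p)|<\eta$ on $B_p$.
\item[(ii)] $B_q$ meets $B_p$ for all $q$ close enough to $p$.
\item[(iii)] There is a continuous map $g:G'\to G$ such that $y\in B_{g(y)}$ for all $y\in G'$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\sigma=2\e-\delta$, so that $0<\sigma<\e$. Points less than $\sigma$ apart have partners less than $2\e$ apart.

(i) Balls in a geodesic space are connected. Hence $U_p$ is connected, and any two of its points are linked by a finite sequence in $U_p$ with steps shorter than $\sigma$. The $\e$-balls around partners of consecutive terms intersect, so $B_p$ is connected. On $B_p$ we have $|h-d_*(p)|<\e+\delta+\e+\alpha<\eta$.

(ii) The compact set $\pi(X\setminus U_p)$ does not contain $p$. For $q$ outside this set, $\pi^{-1}(q)\subset U_p\cap U_q$, and the partners of the points of $\pi^{-1}(q)$ lie in $B_p\cap B_q$.

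(iii) Subdivide $G'$ into segments shorter than $\sigma$. Define a continuous map $\psi:G'\to X$ by sending each subdivision point to one of its partners and each segment to a geodesic, necessarily shorter than $2\e$. Put $g=\pi\circ\psi$. If $y$ lies in a segment, one of the two ends $z$ of that segment satisfies $d_X(\psi(y),\psi(z))<\e$. Then $\psi(z)\in U_{g(y)}$ and $d_{G'}(y,z)<\e$, so $y\in B_{g(y)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:K}]
Let $x,x'\in X$ and $L=d_G(\pi(x),\pi(x'))$. Since $\pi$ is onto and $\delta<2\e$, it is enough to show that
\begin{equation} \label{eq:goal}
L\le d_X(x,x')\le L+4(K+1)\eta+\delta .
\end{equation}
By (A) and $(*)$, a geodesic from $x$ to $x'$ contains successive points $x=x_0,\dots,x_l=x'$ such that $d_G(\pi(x_{i-1}),\pi(x_i))=|d(x_{i-1})-d(x_i)|\le d_X(x_{i-1},x_i)$. Summing gives the first inequality.

For the second, let $\gamma:[0,L]\to G$ be a geodesic from $\pi(x)$ to $\pi(x')$. Choose partners $y$ and $y'$ of $x$ and $x'$; they lie in $B_{\gamma(0)}$ and $B_{\gamma(L)}$. By Lemma \ref{lem:B}(ii) and $(*)$, there is a finite nondecreasing sequence $(t_i)$ from $0$ to $L$ such that consecutive sets $B_{\gamma(t_i)}$ intersect. As these sets are connected, we can go from $y$ to $y'$ by following a simple path in each of them in turn. This is a walk along the edges of a finite subdivision of $G'$. Delete closed subwalks until a simple path $P$ from $y$ to $y'$ remains. Deletion preserves the order of the remaining steps, so there is a function $s:P\to[0,L]$, nondecreasing along $P$, with $w\in B_{\gamma(s(w))}$ for all $w \in P$. By Lemma \ref{lem:B}(i),
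\begin{equation} \label{eq:follow}
|h(w)-d_*(\gamma(s(w)))|<\eta \qquad (w\in P).
\end{equation}

If $h\le2\eta$ somewhere on $P$, then $d_*<3\eta$ somewhere on $\gamma$. Since $d_*$ is $1$-Lipschitz, we get $d_X(x,x')\le d(x)+d(x')\le L+6\eta$, and \eqref{eq:goal} holds because $K\ge1$.

Otherwise $P$ has at most $K$ valleys, and hence at most $K+1$ interior local maxima. These points cut $P$ into $n\le2K+2$ pieces on which $h$ is monotone. Let $y=w_0,\dots,w_n=y'$ be the ends of the pieces. By \eqref{eq:follow} and (A),
\[
\operatorname{length}(P)=\sum_{j=1}^n|h(w_j)-h(w_{j-1})|
\le\sum_{j=1}^n\bigl(s(w_j)-s(w_{j-1})+2\eta\bigr)\le L+4(K+1)\eta .
\]
As $d_X(x,x')\le d_{G'}(y,y')+\delta\le\operatorname{length}(P)+\delta$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Bounding the number of valleys} \label{sec:valleys}

\begin{lemma} \label{lem:valleys}
A simple path $P$ in $\{h>2\eta\}$ has at most $\beta_1(G)+N(2\eta)+1$ valleys.
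\end{lemma}

\begin{proof}
Let $v_0,\dots,v_m$ be the valleys, with $h(v_0)$ minimal. For $1\le i\le m$, let $e_i=[v_i,u_i]$ be the first edge of a geodesic from $v_i$ to $r'$. Its length is $h(v_i)-h(u_i)$. These edges are distinct, because their upper ends are. Let $C$ be the graph obtained from $G'$ by deleting their interiors.

{\em The graph $C$ is connected.} The function $h$ decreases strictly along a geodesic to $r'$. So such a geodesic, started in $C$, stays in $C$ until it reaches $r'$ or one of $v_1,\dots,v_m$. Started at $v_0$, it meets none of $v_1,\dots,v_m$ and reaches $r'$. Finally, the part of $P$ between $v_0$ and any other valley lies in $C$: it is a union of edges, and $P$ contains no $e_i$, since $P$ is simple and ascends on both sides of $v_i$.

{\em At most $N(2\eta)$ of the $e_i$ have length at most $2\eta$.} Such an edge does not end at $r'$, because $h(v_i)>2\eta$. It is therefore an edge of the original graph.

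{\em At most $\beta_1(G)$ of the $e_i$ are longer than $2\eta$.} For such an edge, parts (i) and (iii) of Lemma \ref{lem:B} give
\[
d_*(g(u_i))<h(u_i)+\eta<h(v_i)-\eta<d_*(g(v_i)).
\]
Choose a simple path $a_i\subset g(e_i)$ from $g(u_i)$ to $g(v_i)$. It passes through a point $p_i$, not a vertex of $G$, with $h(u_i)+\eta<d_*(p_i)<h(v_i)-\eta$. The connected set $B_{p_i}$ meets $e_i$ by (iii), and it avoids $u_i$ and $v_i$ by (i). So $B_{p_i}$ lies in the interior of $e_i$, and so does its subset $g^{-1}(p_i)$. Thus $p_i$ belongs neither to $g(C)$ nor to $g(e_j)$ for $j\ne i$.

Close up $a_i$ by a path in the connected set $g(C)$. The resulting loop crosses $p_i$ exactly once and avoids every other $p_j$. The number of crossings of $p_j$ modulo $2$ is a linear form on $H_1(G;\mathbb{Z}/2)$, so these loops are linearly independent, and there are at most $\beta_1(G)$ of them.

Altogether $m\le N(2\eta)+\beta_1(G)$.
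\end{proof}

We may thus take $K=\beta_1(G)+N(2\eta)+1$ in Theorem \ref{thm:K}, which gives
\begin{equation} \label{eq:final}
d_{GH}(X,G)<\e+(2\alpha+8\e)\bigl(\beta_1(G)+N(2\alpha+8\e)+2\bigr).
\end{equation}
The cases $\alpha=0$ and $\alpha>0$ are the two theorems below. In each, the second inequality holds because $N$ is nondecreasing and $b+n+2\le(b+1)(n+2)$ for $b,n\ge0$.

\begin{theorem} \label{thm:reeb}
Suppose that $X$ is a compact geodesic space, that $r \in X$, and that the Reeb graph $G$ of $d_X(r,\cdot)$ is a finite graph. Every finite metric graph $G'$ with $d_{GH}(X,G')<\e$ yields the bound
\[
d_{GH}(X,G) < \bigl(17+8N(8\e)+8\beta_1(G)\bigr)\e \le (\beta_1(G)+1)\bigl(17+8N(8\e)\bigr)\e .
\]
When all edges of $G'$ are longer than $8\e$, the last expression equals $17(\beta_1(G)+1)\e$.
\end{theorem}

\begin{theorem} \label{thm:alpha}
Suppose that $X$ is a compact geodesic space, that $r\in X$ and $\alpha>0$, and that an $\alpha$-Reeb graph $G_\alpha$ of $d_X(r,\cdot)$ is a finite graph. Every finite metric graph $G'$ with $d_{GH}(X,G')<\e$ yields the bound
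\begin{align*}
d_{GH}(X,G_\alpha)&<\e+(2\alpha+8\e)\bigl(\beta_1(G_\alpha)+N(2\alpha+8\e)+2\bigr)\\
&\le(\beta_1(G_\alpha)+1)\Bigl(4\bigl(2+N(4(\alpha+2\e))\bigr)(\alpha+2\e)+\e\Bigr).
\end{align*}
When all edges of $G'$ are longer than $4(\alpha+2\e)$, the last expression equals $(\beta_1(G_\alpha)+1)(8\alpha+17\e)$.
\end{theorem}

\section{Discussion} \label{sec:discussion}

The bound of \cite{cs} is a product because the largest diameter of a fibre, which may involve all the short edges, is paid again at every turn of a geodesic of $G$. Here each edge of $G'$ is charged at most once along the whole path, which is why \eqref{eq:final} is a sum.

The proof of Lemma \ref{lem:valleys} also shows that $m\le\beta_1(G')$, since deleting $e_1,\dots,e_m$ leaves $G'$ connected. Theorem \ref{thm:K} with $K=\beta_1(G')+1$ then gives
\[
d_{GH}(X,G)<\e+(2\alpha+8\e)(\beta_1(G')+2),
\]
which for the Reeb graph reads $d_{GH}(X,G)<(8\beta_1(G')+17)\e$. This is an estimate of the type of \cite[Theorem 1.2]{mo}, and it involves neither $\beta_1(X)$ nor $\beta_1(G)$. We do not claim that any of the constants are optimal.

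\end{document}
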